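# Instance-Optimal Quantum Closeness Testing and the Tri-Trace Quasi-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum closeness testing asks whether two unknown states are equal or far apart in trace norm. Its worst-case cost is known. However, the existing nearly instance-optimal tests need a full description of one of the states. We determine the local minimax rate of closeness testing with entangled measurements, up to universal constants and around every spectrum. A single test, which knows nothing about either state, attains this rate. We prove the matching lower bound by showing that small eigenvalues act as a source of noise that no measurement can remove. For eigenvalues proportional to $i^{-2}$, the optimal number of copies is $\Theta(\varepsilon^{-9/4})$. The previous bound was $O(\varepsilon^{-3})$, while $\widetilde O(\varepsilon^{-2})$ copies suffice if one state is known.

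## 1 Introduction

Deciding whether two sources produce the same data is a basic task in learning theory. In the quantum version, the learner receives copies of two unknown states $\rho$ and $\sigma$ on $\mathbb C^d$. [2] showed that $O(d/\varepsilon^2)$ copies detect a trace-norm difference of $\varepsilon$, and that $d$ can be replaced by an approximate rank. By [3], this is optimal for the maximally mixed state. These results do not determine the cost for a state whose eigenvalues are spread over many scales.

For classical distributions, [4] gave instance-optimal bounds for testing against a known reference. [5] and [6] treated two unknown distributions, and [6] found the local minimax rate up to logarithms. For quantum states, [7] and [8] gave instance-dependent bounds for a known reference and single-copy measurements, and [10] considered limited entanglement. The closest work is [9]. It shows that, with entangled measurements, certifying a known $\sigma$ takes about $\|\sigma\|_{S_{1/2}}/\varepsilon^2$ copies, up to logarithms and truncation of the spectrum. However, these quantum tests project onto eigenspaces of $\sigma$. In closeness testing the eigenspaces are unknown, and there may be far too few copies to learn them.

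In a different area, [1] wrote the Schatten-1/2 and Schatten-1/3 quasi-norms as minimal products of trace norms. Such a product describes a weighted quadratic test: one trace norm measures its noise, and the others measure the loss in passing from a weighted Frobenius norm to the trace norm. This leads to our question: can a test apply the optimal factors without knowing the eigenvectors, and what is lost where it cannot?

In this paper we first define a rate with a tri-trace term and a resolution term. We then build an observable from swaps that applies the balanced tri-trace weights above a resolution threshold. Finally, we show that the loss below this threshold is unavoidable. To our knowledge, this is the first local minimax characterization of quantum closeness testing in trace norm. It shows that closeness testing can be polynomially harder than certification at the same spectrum, although the two have the same worst-case cost.

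## 2 Notations and Background

A state is a positive semidefinite matrix of trace one on $\mathbb C^d$, where $d\ge2$. The eigenvalues of $\sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. We write $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms, and $\|\cdot\|_{S_p}$ for the $\ell_p$ quasi-norm of the singular values. The symbols $\lesssim$ and $\asymp$ hide universal constants.

An *$n$-copy test* is any two-outcome measurement on $\rho^{\otimes n}\otimes\sigma^{\otimes n}$. It is *correct* on a pair if, with probability at least $2/3$, it accepts when the states are equal and rejects when they differ.

We use the following identity of Shang, Liu and Cheng.

**Lemma 1 ([1]).** *For every matrix $X$,*
$$\|X\|_{\text{Tri-tr}}:=\min_{X=UVW^T}\|U\|_{\rm tr}\|V\|_{\rm tr}\|W\|_{\rm tr}=\|X\|_{S_{1/3}}.$$

We need only nonnegative diagonal $X$. There the minimum is attained by three factors proportional to $X^{1/3}$.

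## 3 A Spectral Rate for Closeness Testing

### 3.1 Tri-Trace Term

**Definition 1.** The tri-trace term of $\sigma$ is
$$\tau_n=\frac{\|\mathrm{diag}(i\lambda_i^2:\lambda_i\ge1/n)\|_{\text{Tri-tr}}^{1/4}}{\sqrt n}=\frac1{\sqrt n}\Big(\sum_{\lambda_i\ge1/n}i^{1/3}\lambda_i^{2/3}\Big)^{3/4}.$$

### 3.2 Resolution Term

The *profile* of $\sigma$ is the concave function
$$\mu(t)=\mu_\sigma(t)=\sum_i\min(\lambda_i,t).$$
It satisfies $t\le\mu(t)\le1$ on $[0,1]$.

**Definition 2.** Let $t_\star,s_\star>0$ be the unique solutions of
$$\mu(t_\star)=nt_\star^2,\qquad s_\star\mu(s_\star)=t_\star^2 .$$
The resolution term is $\mu(s_\star)$, and the rate of $\sigma$ is
$$\boxed{\ \varepsilon_n(\sigma)=\tau_n+\mu(s_\star).\ }$$

We have $1/n\le s_\star\le t_\star\le n^{-1/2}$. Informally, eigenvalues above $t_\star$ can be filtered out. Below $t_\star$, a perturbation of Frobenius norm about $t_\star$ is invisible, and positivity lets it reach trace norm about $\mu(s_\star)$.

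For $j\ge0$, let $k_j$ count the eigenvalues $\lambda_i\ge1/n$ in $(2^{-j-1},2^{-j}]$, and put $b_j=k_j2^{-j/2}$.

**Property 1.** *The following hold.*

1. *$\sqrt n\,\tau_n\asymp\|b\|_{4/3}$.*
2. *If $t_0,t_1,\ldots\in[1/n,1]$ and $t_{\ell+1}\le t_\ell/2$, then $\|(\mu(t_\ell)/\sqrt{nt_\ell})_\ell\|_{4/3}\lesssim\varepsilon_n$. In particular, $n^{-1/2}\lesssim\varepsilon_n$.*
3. *$\varepsilon_{n/K}\le K^2\varepsilon_n$ for $1\le K\le n$. If $\mu_{\sigma'}\le2\mu_\sigma$, then $\varepsilon_n(\sigma')\lesssim\varepsilon_n(\sigma)$.*

*Proof.* Class $j$ consists of $k_j$ distinct indices, all at most $k_0+\dots+k_j$. Its contribution to $\sum i^{1/3}\lambda_i^{2/3}$ is therefore at least a constant times $b_j^{4/3}$, and at most $(\sum_{j'\le j}2^{-(j-j')/2}b_{j'})^{4/3}$. Young's inequality gives item 1.

For item 2, use
$$\frac{\mu(t)}{\sqrt t}\le\frac{\mu(1/n)}{\sqrt t}+\sum_jb_j\min\{(2^jt)^{1/2},(2^jt)^{-1/2}\}.$$
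On the points $t_\ell$, the last kernel has bounded row and column sums. Also $\mu(1/n)\le\mu(s_\star)$.

For item 3, concavity shows that the new threshold obeys $t_\star'\le Kt_\star$, with $K=2$ in the second claim. If $s_\star'\le s_\star$, monotonicity bounds the new resolution term. Otherwise that term equals $t_\star'^2/s_\star'\le K^2\mu(s_\star)$. Finally, $\tau_{n/K}\le\sqrt K\tau_n$, and items 1 and 2 handle $\sigma'$ because $b_j'\le4\cdot2^{j/2}\mu(2^{-j})$. ∎

### 3.3 Problem Formulation

As in the classical treatment [6], we localize over a constant-factor neighborhood. For a reference state $\bar\sigma$, let
$$\mathcal N(\bar\sigma)=\{\sigma:\ \mu_{\bar\sigma}/2\le\mu_\sigma\le2\mu_{\bar\sigma}\}.$$
The *local minimax radius* $\varepsilon_n^*(\bar\sigma)$ is the infimum of those $\varepsilon$ for which some $n$-copy test is correct on all pairs with $\sigma\in\mathcal N(\bar\sigma)$ and either $\rho=\sigma$ or $\|\rho-\sigma\|_{\rm tr}\ge\varepsilon$. This test may depend on $\bar\sigma$. The spectrum of $\rho$ is unrestricted.

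## 4 Testing Algorithm

Put $\Delta=(\rho-\sigma)/2$ and $\omega=(\rho+\sigma)/2$.

### 4.1 Filtered Swap Statistics

We use four independent groups of $n$ registers. Two *program groups* hold copies of $\sigma$. In two *data groups*, register $a$ has an independent uniform sign $\xi_a$. It holds $\rho$ if $\xi_a=1$ and $\sigma$ otherwise.

Let $S_p$ swap register $p$ with a formal auxiliary copy of $\mathbb C^d$. For a data group and a program group, respectively, define
$$D=\frac1n\sum_{a=1}^n\xi_aS_a,\qquad F(t)=\Big(I-\frac{\vartheta_n}{nt}S_n\Big)\cdots\Big(I-\frac{\vartheta_1}{nt}S_1\Big),$$
where $\vartheta_p=\min(p,n+1-p)/n$. Our statistic at scale $t$ is
$$Z(t)=\mathrm{tr}_{\rm aux}\big[F^{(1)}(t)\,D^{(1)}F^{(2)}(t)\,D^{(2)}\big].\tag{1}$$
This definition involves no basis. In an eigenbasis of $\sigma$, independence gives
$$\langle Z(t)\rangle=\sum_{i,j}g_i(t)g_j(t)|\Delta_{ij}|^2,\qquad g_i(t)=\prod_{p=1}^n\Big(1-\frac{\vartheta_p\lambda_i}{nt}\Big).\tag{2}$$
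Here $\langle\cdot\rangle$ is the expectation over the signs and the quantum state. For $nt\ge2$,
$$e^{-2\lambda_i/t}\le g_i(t)\le e^{-\lambda_i/(4t)}.\tag{3}$$

Without $F$, (1) is a version of the Hilbert–Schmidt statistic of [2]. The factor $F$ is an imaginary-time analogue of density matrix exponentiation [11]. We use it only inside an observable, so all data registers and all scales share the same programs. The taper $\vartheta_p$ suppresses noise from the two ends of the product.

### 4.2 Computing Scales and Weights

Suppose a spectral block has dimension $d_\ell$ and its filter leaves mass $m_\ell$. Then its statistic has noise of order $m_\ell/n$. Give it weight $nx_\ell/m_\ell$ and put $q_\ell=d_\ell m_\ell/(nx_\ell)$. The fourth power of the resulting detection radius is of order $(\sum q_\ell)^2\sum x_\ell^2$. The product $q_\ell\cdot x_\ell^2\cdot q_\ell$ does not depend on the weights, so Lemma 1 prescribes $x_\ell\propto(d_\ell m_\ell)^{1/3}$. Algorithm 1 makes this choice from data.

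> **Algorithm 1: Closeness test with tri-trace weights**
>
> **Input:** $n$, copies of $\rho$ and $\sigma$, and universal constants $c_1\le1$, $C_1$, $C_2$.
>
> 1. Apply weak Schur sampling to $n$ copies of $\sigma$, obtaining a partition $\kappa$ of $n$. Set $\hat\mu(t)=\sum_i\min(\kappa_i/n,t)$.
> 2. Set $t_0=1$, and define $t_\ell$ by $\hat\mu(t_\ell)=2^{-\ell}$ for $\ell\ge1$. Put $a_\ell=2^{-\ell}/\sqrt{nt_\ell}$ and $\bar a_\ell=\|(a_0,\dots,a_\ell)\|_{4/3}$.
> 3. Let $L$ be the largest index such that every $\ell\le L$ satisfies
> $$\text{(R)}\ \ 2^{-\ell}\le c_1nt_\ell^2,\qquad\text{(M)}\ \ \bar a_\ell\le2^{-\ell}.$$
> 4. Set $x_\ell=(a_{\ell+1}/\bar a_L)^{2/3}+1/(L+1)$ for $\ell<L$, and $x_L=1$. Put
> $$w_\ell=n2^\ell x_\ell,\qquad Z=\sum_{\ell\le L}w_\ell Z(t_\ell),\qquad T=(Z+Z^*)/2.$$
> 5. Measure $T$ on $C_1$ fresh sets of registers.
>
> **Output:** reject if some outcome is at least $C_2$, and accept otherwise.

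### 4.3 Moment Analysis

**Theorem 1.** *Let $c_1$ be a small enough universal constant, and let $n$ exceed a universal constant. With probability at least $0.9$ over Step 1, the number $\mathcal E=\langle T\rangle\ge0$ satisfies*
$$\|\rho-\sigma\|_{\rm tr}\lesssim\varepsilon_n(\sigma)\sqrt{1+\mathcal E},\qquad\langle T^2\rangle\lesssim(1+\mathcal E)^2 .$$

The proofs of this theorem and the later ones are in the Supplementary Materials.

## 5 Testing Guarantees

### 5.1 Adaptive Upper Bound

**Theorem 2.** *There is a universal constant $C$ such that, for every $n$, one $n$-copy test is correct on all pairs with $\rho=\sigma$ or $\|\rho-\sigma\|_{\rm tr}\ge C\varepsilon_n(\sigma)$.*

### 5.2 Masking by Small Eigenvalues

An unperturbed block of small eigenvalues can hide a perturbation in a different block, however little mass that other block has.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let*
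$$\sigma=\sigma_0\oplus\sigma_1\oplus\sigma_2,\qquad\rho=\sigma_0\oplus\sigma_1\oplus(\sigma_2+E)$$
*be distinct states with $m=\mathrm{tr}\,\sigma_1\ge1/(c_0n)$. Suppose that $\mathrm{tr}(E\sigma_2^k)=0$ for all $k\ge0$, and*
$$\max\{\|\sigma_1\|_{\rm op},\|\sigma_2\|_{\rm op},\|E\|_F\}\le c_0\sqrt{m/n}.$$
*Then no $n$-copy test is correct on both $(U\sigma U^*,U\sigma U^*)$ and $(U\rho U^*,U\sigma U^*)$ for all unitaries $U$.*

### 5.3 Local Minimax Rate

**Theorem 4.** *For all $d\ge2$, all $n\ge1$ and every state $\bar\sigma$,*
$$\varepsilon_n^*(\bar\sigma)\asymp\varepsilon_n(\bar\sigma).$$

**Remark.** The test of Theorem 2 is thus optimal on all neighborhoods at once, with no logarithmic cost for adaptation. For general spectra, the lower bound uses the neighborhood $\mathcal N(\bar\sigma)$. We do not claim it for a tester that is told an arbitrary spectrum exactly. For power laws it holds in that case too.

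## 6 Examples

A flat spectrum of rank $r\le n$ has $\varepsilon_n\asymp\sqrt{r/n}$, in agreement with [2, 3]. Decaying spectra give new exponents.

**Corollary 1.** *Fix $\alpha>1$, and let $\lambda_i\propto i^{-\alpha}$ with $d\ge n$. Up to constants depending on $\alpha$, the optimal radius is*
$$n^{-1/2}+n^{-\frac{2\alpha(\alpha-1)}{(\alpha+1)(2\alpha-1)}},$$
*even if the tester knows the spectrum of $\sigma$ exactly. In particular, it is of order $n^{-1/2}$ if and only if $\alpha\ge(5+\sqrt{17})/4\approx2.28$.*

The approximate-rank guarantee of [2] has radius $\min_r\{\sqrt{r/n}+\sum_{i>r}\lambda_i\}\asymp n^{-(\alpha-1)/(2\alpha-1)}$. This is polynomially larger for every $\alpha>1$. For $\alpha=2$ and $d=n$, the comparison is as follows.

| Setting | Radius | Copies |
|---|---|---|
| Both states unknown [2] | $O(n^{-1/3})$ | $O(\varepsilon^{-3})$ |
| Both states unknown (this paper) | $\Theta(n^{-4/9})$ | $\Theta(\varepsilon^{-9/4})$ |
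| $\sigma$ fully known [9] | $\widetilde O(n^{-1/2})$ | $\widetilde O(\varepsilon^{-2})$ |

## 7 Conclusions

We determined the local minimax rate of quantum closeness testing and attained it with one test. Above the resolution threshold, the optimal weights correspond to a balanced tri-trace factorization. Below it, not knowing the eigenvectors has a cost that can be polynomial. Our results concern the number of copies, and we have not optimized the constants. Efficient circuits for the test and the rate under limited entanglement remain to be studied.

---

# Supplementary Materials

## 8 More Notations

We write $e_{ij}$ for matrix units, $h_k$ for complete symmetric functions and $s_\kappa$ for Schur functions. The irreducible character of the symmetric group $\mathfrak S_N$ indexed by $\kappa$ is $\chi_\kappa$, and its degree is $\dim\kappa$. Besides Schur–Weyl duality and the standard identities in [14], we use four published facts.

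**Fact A ([3, 13]).** Weak Schur sampling on $\sigma^{\otimes n}$ returns a partition distributed as the RSK shape of $n$ independent letters with law $\lambda$. Its first row has the length of a longest weakly increasing subsequence. Its first $M$ columns have total length equal to the largest size of a union of $M$ strictly decreasing subsequences.

**Fact B (Fekete's lemma, [15]).** Consider a real matrix with $a$ rows and at least $a$ columns. Suppose all maximal minors of its first $a-1$ rows are positive, and all $a\times a$ minors on consecutive columns are positive. Then all its $a\times a$ minors are positive.

**Fact C ([16, 17]).** Let $f(\zeta)=\sum_jc_j/(\zeta-\zeta_j)$ be a finite sum. Every compact subset of $\{\eta<|f|<\infty\}$ has analytic capacity $\lesssim\sum_j|c_j|/\eta$. A continuum has capacity at least a quarter of its diameter. Hence every component of $\{|f|>\eta\}$, poles included, has diameter $\lesssim\sum_j|c_j|/\eta$.

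**Fact D ([18]).** For a Haar unitary $U$ of size $q$ and any matrix $G$, we have $\log\mathbb E\,e^{\mathrm{Re}\,\mathrm{tr}(GU)}\lesssim\|G\|_F^2/q$.

## 9 Proof of Theorem 1

We first control Step 1 and the filter.

**Lemma 2.** *If $y_i\ge0$ and the integer $M\ge1$ satisfies $M\ge30\max y_i$ and $M^2\ge30\sum y_i$, then $h_M(y)/M!\le2^{-M}$.*

*Proof.* For $\zeta=2e^2/M$ we have $\zeta y_i\le1/2$. Thus
$$h_M(y)\le\zeta^{-M}\prod_i(1-\zeta y_i)^{-1}\le\zeta^{-M}e^{2\zeta\sum y_i}\le\zeta^{-M}e^M.$$
Now use $M!\ge(M/e)^M$. ∎

Consider a word of binomial or Poisson length with independent letters, where letter $i$ has expected count $y_i$. Then $h_M(y)/M!$ bounds the expected number of weakly increasing subsequences of length $M$. It also bounds the expected number of strictly decreasing ones.

**Lemma 3.** *There is a universal $K\ge30$ such that, with probability at least $0.9$, we have $\hat\mu(t)\asymp\mu(t)$ for all $t\in[Kt_\star,1]$.*

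*Proof.* By concavity it suffices to treat $t=M/n\in[Kt_\star,2]$ with $M$ a power of two. Here $M\ge K$ and $M/2\le n\mu(t)\le M^2/K$.

A union of $M$ strictly decreasing subsequences uses each letter at most $M$ times. By Fact A, $n\hat\mu(t)$ is at most $M\,\#\{\lambda_i>t\}$ plus the number of sampled letters with $\lambda_i\le t$. By Chernoff's bound, this is at most $3n\mu(t)$ except with probability $e^{-\Omega(M)}$.

For the other direction, keep each occurrence of letter $i$ with probability $\min(1,t/(30\lambda_i))$. The thinned word has length at least $n\mu(t)/60$ except with probability $e^{-\Omega(M)}$. By Lemma 2, it has no weakly increasing subsequence of length $M$ except with probability $2^{-M}$. It is then a union of $M$ strictly decreasing subsequences, so $n\hat\mu(t)$ is at least its length. A union bound over $M$ finishes the proof. ∎

Work in an eigenbasis of $\sigma$. Regard $F$ and $D$ as matrices in the auxiliary index, with operator entries. The $(i,j)$ entry of $S_p$ is $e_{ji}$ acting on register $p$.

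**Lemma 4.** *Let $2t_\star\le t\le t'\le1$. Put $u=1/(nt)$, $v=1/(nt')$ and $\phi_i=\min(1,t/\lambda_i)$. Then*
$$\Phi_{(i,i'),(j,j')}:=\langle F(t')_{i'j'}^*F(t)_{ij}\rangle=\delta_{ij}\delta_{i'j'}H_{ii'}+\delta_{ii'}\delta_{jj'}B_{ij},$$
*where the star denotes the adjoint of the entry, and*
$$0\le H_{ii'}\le g_i(t)g_{i'}(t'),\qquad0\le B_{ij}\lesssim uvn\,\lambda_i(\phi_i\phi_j)^{3/2}.$$

*Proof.* The registers are independent, so $\Phi$ is the product over $p$ of the matrices with entries
$$\delta_{ij}\delta_{i'j'}\big(1-\vartheta_p(u\lambda_i+v\lambda_{i'})\big)+\delta_{ii'}\delta_{jj'}\,uv\vartheta_p^2\lambda_i .$$
These are nonnegative because $v\le u\le1/2$. Choosing the first summand at every step gives $H$.

Every other term chooses the second summand at some positions $p_1<\dots<p_k$, where $k\ge1$. Put $\alpha_l(p,q)=\prod_{p<r<q}(1-u\vartheta_r\lambda_l)$. The term is at most
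$$\lambda_i\,\alpha_j(0,p_1)\,\alpha_i(p_k,n+1)\prod_{r=1}^kuv\vartheta_{p_r}^2\prod_{r=1}^{k-1}\sum_l\lambda_l\alpha_l(p_r,p_{r+1}).$$
We need three estimates on the gaps between positions.

*(a) Inner gaps.* For fixed $p$, telescoping gives
$$\sum_{q>p}uv\vartheta_q^2\sum_l\lambda_l\alpha_l(p,q)\le v\sum_l\min(1,\lambda_l/t)=uvn\,\mu(t)\le\tfrac12 .$$
The same bound holds when the right endpoint is fixed and the left one is summed with its weight.

*(b) End gaps.* Any $z-1$ of the numbers $\vartheta_r$ sum to at least $z(z-1)/(4n)$. Since $n^2t\ge1$, it follows that
$$\alpha_l(p,q)\le2\exp\big(-\lambda_l(q-p)^2/(8n^2t)\big).$$
Using $\vartheta_q\le q/n$, we get $\sum_quv\vartheta_q^2\alpha_j(0,q)\lesssim uvn\,\phi_j^{3/2}$. The other end is symmetric.

*(c) The longest gap.* Some gap has length at least $n/(k+1)$. On it, the preceding exponential bound gives $\alpha_l\lesssim(k+1)^3\phi_l^{3/2}$.

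Fix which gap is longest and bound it by (c). On each side of it, sum out the positions in turn, beginning with the one next to this gap. Use (a) for each inner gap and (b) for the end gap. If the longest gap is an end gap, the result is
$$\lesssim(k+1)^32^{-k}\,uvn\,\lambda_i(\phi_i\phi_j)^{3/2}.$$
If it is an inner gap, we get the same bound with an extra factor $uvn\sum_l\lambda_l\phi_l^{3/2}\le1/2$. Summing over the $k+1$ gaps and over $k$ completes the proof. ∎

### Proof of Theorem 1:

We work on the event of Lemma 3.

**(I) Scales.** The function $\hat\mu(t)/t^2$ is decreasing, and it is $\gtrsim n/K^2$ at $t=Kt_\star$. For small $c_1$, condition (R) therefore forces $t_\ell\ge Kt_\star$. Thus $\mu(t_\ell)\asymp2^{-\ell}$. Concavity gives $t_{\ell+1}\le t_\ell/2$. By Property 1, $\bar a_\ell\lesssim\varepsilon_n$ as long as (R) holds up to $\ell$.

For $t\ge t_\star$ we have $\mu(t)\le nt_\star t$. So if (R) fails at $\ell$, then $t_\ell\lesssim t_\star$ and $2^{-\ell}\lesssim\mu(t_\star)$.

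Since $a_0=n^{-1/2}$, conditions (M) and (R) give, for $\ell\le L$,
$$2^{-\ell}\ge n^{-1/2},\qquad u_\ell:=1/(nt_\ell)\le n^{-1/4}.\tag{4}$$
Also $\|x\|_2\le3$. Write $\mathcal E_\ell=\langle Z(t_\ell)\rangle$, so that $\mathcal E=\sum_\ell w_\ell\mathcal E_\ell$.

**(II) Signal.** Fix $s\in(0,t_L]$. Let $Q_\ell$ project onto the eigenvalues at most $t_\ell$ for $\ell\le L$, and let $Q=Q_{L+1}$ project onto those at most $s$. Put $d_\ell=\mathrm{rank}(Q_\ell-Q_{\ell+1})$.

The matrix $Q_\ell\Delta Q_\ell-Q_{\ell+1}\Delta Q_{\ell+1}$ has rank at most $2d_\ell$. By (2) and (3), its squared Frobenius norm is at most $e^4\mathcal E_\ell$. Cauchy–Schwarz gives
$$\|\Delta-Q\Delta Q\|_{\rm tr}\lesssim\Big(\sum_{\ell\le L}d_\ell/w_\ell\Big)^{1/2}\sqrt{\mathcal E}.$$
Positivity and $\mathrm{tr}\,\Delta=0$ give
$$\|Q\Delta Q\|_{\rm tr}\le\mathrm{tr}(Q\omega)\le\mu(s)+\|\Delta-Q\Delta Q\|_{\rm tr}.$$
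For $\ell<L$ we have $d_\ell\le\mu(t_{\ell+1})/t_{\ell+1}$. Hence $\sum_{\ell<L}d_\ell/w_\ell\lesssim\sum_{\ell<L}a_{\ell+1}^2/x_\ell\le\bar a_L^2$, and
$$\|\Delta\|_{\rm tr}\lesssim\mu(s)+\Big(\bar a_L+\sqrt{d_L2^{-L}/n}\Big)\sqrt{\mathcal E}.\tag{5}$$
Taking $s=t_L$ and using (M), we obtain
$$\|\Delta\|_{\rm tr}\lesssim2^{-L}\sqrt{1+\mathcal E}.\tag{6}$$

If (R) holds at $L+1$, then (M) fails there. So $2^{-L}<2\bar a_{L+1}\lesssim\varepsilon_n$, and (6) gives the first claim. If (R) fails at $L+1$, take $s=s_\star$ in (5). Then
$$\frac{d_L2^{-L}}n\lesssim\frac{\mu(s_\star)}{s_\star}\cdot\frac{\mu(t_\star)}n=\mu(s_\star)^2,$$
and the first claim follows again.

**(III) Auxiliary sums.** Put $A_{ij}=|\Delta_{ij}|$ and $Y=(L+1)(1+\mathcal E)$. With $\phi_i=\min(1,t_\ell/\lambda_i)$, we claim that
$$R_\ell:=\sum_{i,j}\phi_i\phi_jA_{ij}^2\lesssim\frac{2^{-\ell}Y}n,\qquad\widetilde R_\ell:=\sum_{i,j}\sqrt{\phi_i\phi_j}A_{ij}^2\lesssim\frac{2^{-\ell}Y}{n\sqrt{u_\ell}}.\tag{7}$$
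Entries with $\max(\lambda_i,\lambda_j)\le t_\ell$ contribute at most $e^4\mathcal E_\ell$. If this maximum lies in $(t_{k+1},t_k]$ with $k<\ell$, then
$$\phi_i\phi_j\le\frac{t_\ell}{t_{k+1}}\le2^{k+1-\ell},\qquad\sqrt{\frac{t_\ell}{t_{k+1}}}=\frac{2^{k+1}a_{k+1}}{\sqrt{u_\ell}}\le\frac{2^{k+1-\ell}}{\sqrt{u_\ell}},$$
where the last step uses (M). The squares of these entries sum to at most $e^4\mathcal E_k$. Since $x_k\ge1/(L+1)$, we have $\sum_k2^k\mathcal E_k\le Y/n$. This proves (7).

**(IV) Second moment.** Fix $\ell\ge\ell'$; the opposite order gives the complex conjugate. Primes refer to scale $\ell'$. Put $t=t_\ell$, $u=u_\ell$, $v=u_{\ell'}$, $m=2^{-\ell}$ and $m'=2^{-\ell'}$. For a data group,
$$\langle D_{j'k'}^*D_{jk}\rangle=\Big(1-\frac1n\Big)\Delta_{jk}\overline{\Delta_{j'k'}}+\frac1n\omega_{jj'}\delta_{kk'}=:(P+N)_{(j,j'),(k,k')}.$$
The four groups are independent, so
$$\langle Z(t_{\ell'})^*Z(t_\ell)\rangle=\mathrm{tr}\big[\Phi(P+N)\Phi(P+N)\big].\tag{8}$$

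Let $G_j=H_{jj}+\sum_iB_{ij}$. Lemma 4, (3) and (6) give
$$B_{ij}\lesssim v\sqrt{\phi_i}\,\phi_j,\qquad G_j\le g_jg_j'+O(vm/t)\phi_j\lesssim\phi_j,\qquad\sum_j\phi_j\omega_{jj}\lesssim m\sqrt{1+\mathcal E}.\tag{9}$$
We also use $g_j\lesssim\phi_j\le\phi_j'$, $g_j'\lesssim\phi_j'$ and $\lambda_jg_j\lesssim t\phi_j$.

Call a term *negligible* if it is $O(n^{-1/8}Y^2mm'/n^2)$. After multiplying by $w_\ell w_{\ell'}$ and summing, such terms contribute
$$O\big(n^{-1/8}(L+1)^3(1+\mathcal E)^2\big)=O\big((1+\mathcal E)^2\big),$$
because $L\le\log_2n$. We now expand (8).

*Two factors $N$.* This term is $n^{-2}(\sum_jG_j\omega_{jj})^2\lesssim m^2(1+\mathcal E)/n^2$. Its weighted sum is
$$\lesssim(1+\mathcal E)\sum_{\ell,\ell'}x_\ell x_{\ell'}2^{-|\ell-\ell'|}\lesssim1+\mathcal E.$$

*One factor $N$.* Each of these two terms has modulus at most
$$\frac1n\sum_{i,j,j'}G_iA_{ij}A_{ij'}|(\Phi\omega)_{jj'}|.$$
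Since $\omega=\sigma+\Delta$, (9) gives
$$|(\Phi\omega)_{jj'}|\le\delta_{jj'}g_jg_j'\lambda_j+\delta_{jj'}\,O\big(vm\sqrt{\phi_j(1+\mathcal E)}\big)+g_jg_{j'}'A_{jj'}.\tag{10}$$

Pair the first summand of (10) with the part $g_ig_i'$ of $G_i$. With $W_{ij}=\sum_\ell w_\ell g_i(t_\ell)g_j(t_\ell)$, the weighted sum is at most $n^{-1}\sum W_{ij}^2\lambda_jA_{ij}^2$. As $w_\ell\lesssim n/t_\ell$,
$$W_{ij}\lambda_j\lesssim n\sum_\ell\frac{\lambda_j}{t_\ell}e^{-\lambda_j/(4t_\ell)}\lesssim n.$$
So this part contributes $O(\mathcal E)$.

The rest of the first summand and all of the second give $O(vm\sqrt{1+\mathcal E}\,\widetilde R_\ell/n)$. This is negligible by (7), because $v/\sqrt u\le\sqrt v\le n^{-1/8}$.

For the third summand, use the three matrices with entries
$$\sqrt{\phi_ig_j}A_{ij},\qquad\sqrt{\phi_ig'_{j'}}A_{ij'},\qquad\sqrt{g_jg'_{j'}}A_{jj'}.$$
The trace of their product is at most the product of their Frobenius norms. The term is therefore $O(\sqrt{R_\ell}\,R_{\ell'}/n)$. This is negligible because $(nm)^{-1/2}\le n^{-1/4}$.

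*No factor $N$.* Split both copies of $\Phi$ as in Lemma 4.

- The term with $H$ twice is at most $\mathcal E_\ell\mathcal E_{\ell'}$, whose weighted sum is $\mathcal E^2$.
- The term with $B$ twice is at most $\sum B_{ij}A_{jk}^2B_{kl}A_{li}^2\lesssim(v\widetilde R_\ell)^2$, which is negligible.
- For the two mixed terms, put $r_i=\sum_kg_kA_{ik}^2$ and $r_i'=\sum_kg_k'A_{ik}^2$. By Cauchy–Schwarz, each has modulus at most
$$\sum_{i,j}B_{ij}\sqrt{r_ir_jr_i'r_j'}\lesssim v\sqrt{\widetilde R_\ell\widetilde R_{\ell'}R_\ell R_{\ell'}}.$$
This is negligible because $v(uv)^{-1/4}\le\sqrt v$.

Thus $\langle Z^*Z\rangle\lesssim(1+\mathcal E)^2$.

Finally, reversing both program groups and exchanging the data groups turns $Z$ into $Z^*$, since $\vartheta_p=\vartheta_{n+1-p}$. This operation preserves the joint law of the signs and registers. Hence $\langle ZZ^*\rangle=\langle Z^*Z\rangle$. The inequality $T^2\preceq(Z^*Z+ZZ^*)/2$ completes the proof. ∎

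## 10 Proof of Theorem 2

Work on the event of Theorem 1. If $\mathcal E\ge1$, the Paley–Zygmund inequality shows that one outcome is at least $\mathcal E/2$ with probability at least a universal $p_0>0$. Choose $C_1$ with $(1-p_0)^{C_1}\le0.1$.

If $\rho=\sigma$, then $\mathcal E=0$ and $\langle T^2\rangle\lesssim1$. For a large $C_2\ge1$, Chebyshev's inequality and a union bound make the rejection probability at most $0.1$.

If $\|\rho-\sigma\|_{\rm tr}$ is a large enough multiple of $\varepsilon_n(\sigma)$, Theorem 1 gives $\mathcal E\ge2C_2$. The algorithm then rejects with probability at least $0.9$. In both cases the total error is at most $0.2$.

Algorithm 1 uses at most $(4C_1+1)n$ copies of each state. Run it with parameter $\lfloor n/(4C_1+1)\rfloor$ and apply Property 1(3). For bounded $n$, always accept, and enlarge $C$ so that $C\varepsilon_n>2$. ∎

## 11 Proof of Theorem 3

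Comparison with the Plancherel measure goes back to [12]. Our null experiment can be far from that measure, so we show instead that it approximately *contains* a Plancherel factor. This rests on a positivity lemma.

**Lemma 5.** *There is a universal $C_3$ with the following property. Let $\gamma>0$, and let $V$ have real Taylor coefficients with $V(0)=0$. Suppose $V$ is analytic and $|V'-\gamma|\le\gamma/2$ on the disc $|\zeta|\le C_3M/\gamma$. Specialize symmetric functions by $\sum_kh_k\zeta^k=e^{V(\zeta)}$. Then $s_\kappa>0$ whenever $\kappa$ fits in an $a\times b$ rectangle with $a+b\le M$.*

*Proof.* We first show that $\det(h_{b+i-j})_{i,j=0}^{a-1}\neq0$ for $a,b\ge1$ with $a+b\le M$. Otherwise there are nonzero polynomials $P,Q$ with
$$\deg P\le b-1,\qquad\deg Q\le a-1,\qquad Qe^V-P=O(\zeta^{a+b}).$$
Put $f=Q'/Q-P'/P$. The Wronskian of $P$ and $Qe^V$ is $e^VPQ(V'+f)$, and it vanishes to order at least $a+b-1$ at the origin.

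Let $o$ be the order of $PQ$ at the origin. Then $V'+f$ has a zero there of order at least $a+b-1-o\ge1$. In particular $|f(0)|\ge\gamma/2$. On the other hand, $f$ has at most $a+b-2-o$ poles, all simple.

Choose a regular value $\eta\in(\gamma/4,\gamma/2)$ of $|f|$. Let $\Omega$ be the component of $\{|f|>\eta\}$ containing the origin. By Fact C, $\overline\Omega$ lies in the given disc if $C_3$ is large. On its boundary $|f|<|V'|$, and $V'$ has no zeros in the disc. By Rouché's theorem, $V'+f$ has equally many zeros and poles in $\Omega$. This contradicts the counts above.

The hypothesis holds along the segment from $\gamma\zeta$ to $V$. At $\gamma\zeta$, we have $s_\kappa=\gamma^{|\kappa|}\dim\kappa/|\kappa|!>0$. By continuity, all the rectangular determinants are positive for $V$.

Now apply Fact B inductively in $a$ to the matrices $(h_{j-i})_{i\le a,\,j\le M}$. All their maximal minors are positive. By the Jacobi–Trudi identity, these minors are the required Schur functions. ∎

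**An algebra of experiments.** Consider functions $\varphi(w,\pi)$ with $N\ge0$, $w\in\{0,1\}^N$ and $\pi\in\mathfrak S_N$. Define
$$\|\varphi\|=\sum_N\frac1{N!}\sum_w\|\varphi(w,\cdot)\|_*,$$
$$(\varphi*\psi)(w,\pi)=\sum_{S:\,\pi(S)=S}\varphi(w|_S,\pi|_S)\,\psi(w|_{S^c},\pi|_{S^c}).$$
Here $\|\cdot\|_*$ is dual to the operator norm on $\mathbb C[\mathfrak S_N]$. It is at most the $\ell_2$ norm, and for a positive definite function it equals the value at the identity.

Convolution is commutative and associative. Moreover,
$$\|\varphi*\psi\|\le\|\varphi\|\,\|\psi\|.\tag{11}$$
Indeed, the dual norm is multiplicative under tensor products. Extension by zero from a subgroup does not increase it, because this extension is dual to a conditional expectation.

For a function $p$ on nonempty cyclic binary words, let
$$\varphi_p(w,\pi)=e^{-p(0)-p(1)}\prod_{\text{cycles }c\text{ of }\pi}p(w|_c).$$
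Then $\varphi_{p+q}=\varphi_p*\varphi_q$. A pair of positive semidefinite matrices $X_0,X_1$ defines $p(w_1\cdots w_k)=\mathrm{tr}(X_{w_1}\cdots X_{w_k})$. We denote the resulting function by $\varphi[X_0,X_1]$. It is positive definite for each $w$ and has norm one. Direct sums of matrices correspond to convolutions.

The *Plancherel experiment* $\Pi_\gamma$ has $p(0)=p(1)=\gamma$ and $p=0$ on longer words. It also has norm one.

**Lemma 6.** *For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. If $X\succeq0$, $\mathrm{tr}X=2\gamma\ge1/c$ and $\|X\|_{\rm op}\le c\sqrt\gamma$, then some $\psi$ with $\|\psi\|\le2$ satisfies*
$$\|\varphi[X,X]-\psi*\Pi_\gamma\|\le4\delta.$$

*Proof.* Identify a partition $\kappa$ of $N$ with the function $N!\,2^{-N}\chi_\kappa(\pi)/\dim\kappa$. Class functions that do not depend on $w$ become signed measures on partitions, and $\|\cdot\|$ becomes their $\ell_1$ norm.

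By the formula for induced characters, the convolution of $\kappa$ and $\kappa'$ is a probability measure on their Littlewood–Richardson constituents. Each constituent contains $\kappa$. Its first row has length at most the sum of the two first-row lengths, and likewise for its first column.

Let $\mathcal B_M$ be the set of partitions inside an $M\times M$ square, where $M=\lceil\sqrt{120\gamma}\rceil$. Let $y_i$ be the eigenvalues of $X$. By Fact A, $\varphi[X,X]$ is the RSK law of a Poisson word with intensities $2y_i$. The measure $\Pi_\gamma$ is a limit of such laws with total intensity $2\gamma$ and individual intensities tending to zero. For small $c$, Lemma 2 shows that both give $\mathcal B_M$ mass at least $1-\delta$.

Let $\psi_0$ be obtained from $\varphi[X,X]$ by subtracting $\gamma$ from $p(0)$ and $p(1)$. Then $\psi_0*\Pi_\gamma=\varphi[X,X]$, where each coefficient is a finite sum. By the Frobenius formula, $\psi_0(\kappa)$ is a positive multiple of $s_\kappa$ for the specialization
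$$V'(\zeta)=-\gamma+\sum_i\frac{y_i}{1-y_i\zeta}.$$
On $|\zeta|\le1/(5c\sqrt\gamma)$ we have $|V'-\gamma|\le\gamma/2$. For small $c$, this radius is at least $4C_3M/\gamma$. By Lemma 5, $\psi_0$ is positive on $\mathcal B_{2M}$.

Let $\psi$ be the restriction of $\psi_0$ to $\mathcal B_M$. The positive measure $\psi*\Pi_\gamma$ equals $\varphi[X,X]$ on $\mathcal B_M$, and is at most $\varphi[X,X]$ on $\mathcal B_{2M}$. It gives $\mathcal B_{2M}$ mass at least $(1-\delta)\|\psi\|$. Hence $\|\psi\|\le1/(1-\delta)\le1+2\delta$. Outside $\mathcal B_M$, the two measures have masses at most $3\delta$ and $\delta$, which proves the claim. ∎

### Proof of Theorem 3:

**(I) Reduction.** Suppose a correct test exists. Averaging it over $U$ makes it unitarily invariant.

Put $\nu=100n$. Give the tester a Poisson$(2\nu)$ number of registers with independent uniform binary labels. Label 0 marks a copy of $\sigma$, and label 1 marks a copy of the other state. With probability at least $0.97$, each label occurs at least $n$ times. Running the test in that case, and accepting otherwise, gives an acceptance gap of at least $0.3$.

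By Schur–Weyl duality, the test for each label word $w$ is the image of an element of $\mathbb C[\mathfrak S_N]$ of norm at most one. The word $w$ has probability $e^{-2\nu}\nu^N/N!$. Therefore
$$0.3\le\|\varphi[\nu\sigma,\nu\rho]-\varphi[\nu\sigma,\nu\sigma]\|.$$

Put $\gamma=\nu m/2$ and $z=c_0\sqrt{m/n}$. Then $\gamma\ge50/c_0$ and $\nu z\le15c_0\sqrt\gamma$. For $r\in[0,1]$, let $\varphi_r=\varphi[\nu\sigma_2,\nu(\sigma_2+rE)]$. Discard the block $\sigma_0$ using (11), and apply Lemma 6 to $X=\nu\sigma_1$ with $\delta=0.01$. For small $c_0$, this gives
$$0.3\le0.08+2\,\|\Pi_\gamma*(\varphi_1-\varphi_0)\|.\tag{12}$$

**(II) Smoothing by the Plancherel factor.** Let $p_r$ be the cycle weights of $\varphi_r$, and let a dot denote $d/dr$. The trace assumption gives $\dot p_0=0$, and $\dot p_r=0$ on words of length one. On words of length $k\ge2$, Hölder's inequality gives $|\ddot p_r|\le k^2\nu^k\|E\|_F^2(2z)^{k-2}$. Hence
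$$|\dot p_r|\le\theta_k:=k^2(30c_0\sqrt\gamma)^k .$$

Let $\eta_r(w,\pi)$ equal $\dot p_r(w|_\pi)$ if $\pi$ is a single cycle, and zero otherwise. The product rule gives $\dot\varphi_r=\varphi_r*\eta_r$.

The function $\Pi_\gamma*\eta_r$ is supported on permutations with exactly one nontrivial cycle. If that cycle has length $k$, its modulus is at most $e^{-2\gamma}\gamma^{N-k}\theta_k$. Bound $\|\cdot\|_*$ by the $\ell_2$ norm and let $N$ be Poisson$(2\gamma)$. Then
$$\|\Pi_\gamma*\eta_r\|\le\mathbb E\Big(\sum_{k\ge2}N(N-1)\cdots(N-k+1)\frac{\theta_k^2}{\gamma^{2k}}\Big)^{1/2}\le\Big(\sum_{k\ge2}k^4(1800c_0^2)^k\Big)^{1/2}.$$
This is at most $0.05$ for small $c_0$. Since $\|\varphi_r\|=1$, integrating over $r$ and using (11) gives $\|\Pi_\gamma*(\varphi_1-\varphi_0)\|\le0.05$. This contradicts (12). ∎

## 12 Proof of Theorem 4

The upper bound follows from Theorem 2 and Property 1(3). For the lower bound, let $\lambda$ and $\mu$ refer to $\bar\sigma$. We prove three estimates. In the first two, $\sigma=\bar\sigma$ is known to the tester, so its copies carry no information.

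**(I) $\varepsilon_n^*\gtrsim n^{-1/2}$.** If $\lambda_1\ge2/3$, rotate the first two eigenvectors by the angle $c/\sqrt n$. Otherwise, split the eigenvalues into two sets of mass at least $1/3$, and move mass $c/\sqrt n$ proportionally from one set to the other. In both cases the trace-norm distance is $\gtrsim c/\sqrt n$ and the fidelity is $1-O(c^2/n)$. For small $c$, no test distinguishes the $n$-fold tensor powers with gap $1/3$.

**(II) $\varepsilon_n^*\gtrsim\tau_n$.** We use the quantum Ingster–Suslina method and block perturbations of [9], with the balanced weights of Lemma 1.

Classes with $k_j=1$ contribute $O(1)$ to $\|b\|_{4/3}$. They are covered by (I), so we delete them from $b$. If any classes remain, put
$$\delta_j^2=\frac{c\,2^{-j}}n\Big(\frac{b_j}{\|b\|_{4/3}}\Big)^{2/3}.$$
Let $U_j$ be independent Haar unitaries of size $\lfloor k_j/2\rfloor$. Let $E$ be block diagonal, equal to $\delta_j\begin{pmatrix}0&U_j\\U_j^*&0\end{pmatrix}$ on class $j$ and padded with zeros.

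For $c\le1/4$ we have $\delta_j\le2^{-j-1}$, so $\sigma+E$ is a state. Moreover,
$$\|E\|_{\rm tr}\asymp\sum_jk_j\delta_j=\sqrt{c/n}\,\|b\|_{4/3}.$$

Put $\Sigma=\sigma^{\otimes n}$ and $X=\mathbb E(\sigma+E)^{\otimes n}$, and let $E'$ be an independent copy of $E$. On the support of $\Sigma$, Hölder's inequality gives
$$\|X-\Sigma\|_{\rm tr}^2\le\|\Sigma^{-1/4}(X-\Sigma)\Sigma^{-1/4}\|_F^2=\mathbb E(1+J)^n-1\le\mathbb E\,e^{nJ}-1,$$
where $J=\mathrm{tr}(\sigma^{-1/2}E\sigma^{-1/2}E')\ge-1$. Given $E'$, class $j$ contributes $\mathrm{Re}\,\mathrm{tr}(G_jU_j)$ to $J$, with $\|G_j\|_F^2\lesssim k_j4^j\delta_j^4$. By Fact D,
$$\log\mathbb E\,e^{nJ}\lesssim n^2\sum_j4^j\delta_j^4=c^2 .$$
For small $c$, no test is correct on all these pairs. Property 1(1) and (I) give the claim.

**(III) $\varepsilon_n^*\gtrsim\mu(s_\star)$.** By (I), we may assume $\mu(s_\star)\ge K'n^{-1/2}$ for a large universal $K'\ge14$. Then $\mu(s_\star)\ge14s_\star$ and $\mu(t_\star)\ge2t_\star$.

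Put $\eta=c_0^2/8$ and $z=\eta t_\star$. Define $\sigma$ by replacing each even-indexed eigenvalue with $\min(\lambda_i,z)$. Restore trace one by multiplying the odd-indexed eigenvalues by a common factor in $[1,2]$. The odd-indexed eigenvalues account for at least half of $\mu(t)$ at every $t$, so $\sigma\in\mathcal N(\bar\sigma)$.

Let $\sigma_0$, $\sigma_1$ and $\sigma_2$ be the blocks with $i$ odd, $i\equiv2\pmod4$ and $i\equiv0\pmod4$, respectively. Then
$$m=\mathrm{tr}\,\sigma_1\ge\frac{\mu(z)-z}4\ge\frac\eta8\mu(t_\star)=\frac\eta8nt_\star^2 .$$
Hence $z\le c_0\sqrt{m/n}$. Also $nm\ge\eta K'/8\ge1/c_0$ when $K'$ is large.

For $8j\le d$, put $\delta_j=\eta\min(\lambda_{8j},s_\star)$, and let
$$E=\sum_j\delta_j(e_{8j-4,\,8j}+e_{8j,\,8j-4}).$$
Each $\delta_j$ is at most both corresponding diagonal entries of $\sigma_2$, so $\sigma_2+E\succeq0$. The diagonal of $E$ is zero, so $\mathrm{tr}(E\sigma_2^k)=0$ for all $k$. Finally,
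$$\|E\|_F^2\le\eta^2s_\star\mu(s_\star)=z^2,\qquad\|E\|_{\rm tr}\ge\frac\eta4\big(\mu(s_\star)-7s_\star\big)\ge\frac\eta8\mu(s_\star).$$
Theorem 3 applies, and $\mathcal N(\bar\sigma)$ is unitarily invariant. This proves (III). Together, (II) and (III) prove the theorem. ∎

## 13 Proof of Corollary 1

Constants here may depend on $\alpha$. By part (I) of Section 12, we may take $n$ large. On $[1/n,1]$ we have $\mu(t)\asymp t^{1-1/\alpha}$. Hence
$$t_\star\asymp n^{-\frac\alpha{\alpha+1}},\qquad s_\star\asymp t_\star^{\frac{2\alpha}{2\alpha-1}},\qquad\mu(s_\star)\asymp n^{-\frac{2\alpha(\alpha-1)}{(\alpha+1)(2\alpha-1)}}.$$
The term $\tau_n$ has order $n^{-1+1/\alpha}$ for $\alpha<2$, order $n^{-1/2}\log^{3/4}n$ for $\alpha=2$, and order $n^{-1/2}$ for $\alpha>2$. In the first two cases $\mu(s_\star)$ dominates. The exponent of $\mu(s_\star)$ reaches $1/2$ when $2\alpha^2-5\alpha+1=0$.

It remains to keep the spectrum exact. Only part (III) of Section 12 changed it. Instead of lowering eigenvalues, place in $\sigma_1$ and $\sigma_2$ only the even indices with $\lambda_i\le z=\eta t_\star$. For a power law,
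$$m\gtrsim\mu(z)\ge\eta\,nt_\star^2,$$
so $z\le c_0\sqrt{m/n}$ for a small enough $\eta=\eta(\alpha)$. Also $nm\to\infty$.

Remove from $E$ the pairs that leave $\sigma_2$. This lowers its trace norm by $O(s_\star z^{-1/\alpha})=o(\mu(s_\star))$, because $s_\star=o(t_\star)$. Theorem 3 now gives the same lower bound with the spectrum of $\sigma$ fixed exactly. ∎
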